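# Small Eigenvalues of Fitted Graph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Proportional Fitting (IPF) re-weights a graph $W$ so that it attains a prescribed degree vector $\mathbf f$. We determine how small the $k$-th eigenvalue of the normalized Laplacian of the fitted graph can become as $\mathbf f$ varies. The answer is an explicit quantity $\theta_k$ that is read off from $k$ disjoint edges of $W$. For bipartite graphs, that is for IPF of arbitrary non-negative matrices, the infimum equals $\theta_k$ up to a universal factor, independent of $k$, the size and the entries. The classical Birkhoff–Hopf theorem treats the case $k=2$. For general graphs the same holds after an arbitrarily small fixed relative loss in the index $k$, and we prove that some loss is unavoidable. Finally, we solve the corresponding problem for the $\mathbf f$-adjusted Laplacian within a factor 2, which separates adjusting from fitting.

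## 1 INTRODUCTION

IPF, also known as the Sinkhorn–Knopp algorithm, rescales the rows and columns of a non-negative matrix $A$ until they sum to given vectors $\mathbf r$ and $\mathbf c$. Much of what one wants to know about its limit $\widehat A$ is contained in the singular values $1=\sigma_1\ge\sigma_2\ge\cdots$ of $\operatorname{diag}(\mathbf r)^{-1/2}\widehat A\operatorname{diag}(\mathbf c)^{-1/2}$. Their squares are the eigenvalues of the linearized iteration (Knight, 2008), and $\sigma_2$ also enters global convergence bounds (He, 2026). Singular values near 1 are therefore the slow modes of the algorithm. They also indicate clusters in the fitted matrix. However, they are known only after the fit has been computed.

The classical bound in terms of the input is due to Birkhoff (1957) and Hopf (1963), and was brought to IPF by Franklin and Lorenz (1989). For positive $A$ it gives
$$\sup_{\mathbf r,\mathbf c}\ \sigma_2=\frac{1-\eta_2}{1+\eta_2},\qquad \eta_2=\min_{i,i',j,j'}\sqrt{\frac{a_{ij'}\,a_{i'j}}{a_{ij}\,a_{i'j'}}}.\tag{1}$$
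A single tiny entry pushes this bound close to 1. It then cannot tell whether a fit has one slow mode or thousands.

The symmetric setting raises the same question. Kurras (2015) fits a weighted graph $W$ to a degree vector $\mathbf f$ by Symmetric IPF (SIPF), and proposes the normalized Laplacian of the limit, the *$\mathbf f$-fitted Laplacian* $\widehat{\mathcal L}_{\mathbf f}(W)$, for spectral analysis. He asks how it differs from the *$\mathbf f$-adjusted Laplacian* $\mathcal L_{\mathbf f}(W)$ of Kurras et al. (2014), which uses only one step of SIPF. Since $\mathbf f$ is chosen by the user, a basic part of this question is how many clusters each operator can be made to show. We settle this part by estimating
$$\Lambda_k(W):=\inf_{\mathbf f}\lambda_k\big(\widehat{\mathcal L}_{\mathbf f}(W)\big)\qquad\text{and}\qquad \Lambda_k^{\rm adj}(W):=\inf_{\mathbf f}\lambda_k\big(\mathcal L_{\mathbf f}(W)\big)$$
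from both sides, where $\lambda_k$ is the $k$-th smallest eigenvalue.

We extend the cross-ratio in (1) to a quantity $\eta_k$ that is a minimum over matchings with $k$ edges, and put $\theta_k=\eta_k/(1+\eta_k)$. Our main result is that for every bipartite graph and every $k$,
$$2^{-18}\,\theta_k\ \le\ \Lambda_k\ \le\ 2\,\theta_k .$$
Equivalently, the worst case of $1-\sigma_k$ over all marginals is determined, up to a universal factor, by the $k\times k$ submatrices of $A$. Zero entries are allowed. For general graphs we prove $\Lambda_k\le2\theta_k\le2^{15}\Lambda_{2k}$, with a trade-off that covers every index between $k$ and $2k$. We have not optimized the constants in these lower bounds.

Apart from (1), the closest published results that we know are the higher-order Cheeger inequalities, which concern one fixed graph. Lee et al. (2014) find $k$ disjoint sets of conductance $O(\sqrt{\lambda_{2k}\log k})$. Li (2026) replaces $\lambda_{2k}$ by $\lambda_k$, and both the square root and the logarithm are necessary. Makarychev et al. (2024) remove the square root by allowing buffers between the sets, at the price of a factor $\log k$ and a larger index. Our bipartite theorem has none of these three losses, and each of its clusters is a single edge. We borrow the spectral embedding and its radial projection from Lee et al. (2014).

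Section 3 defines $\theta_k$ and proves the upper bound. Section 4 proves the lower bounds. Section 5 treats the adjusted Laplacian, and Section 6 gives applications.

## 2 PRELIMINARIES

Throughout, $W=[w_{uv}]$ is a symmetric non-negative matrix without a zero row, viewed as a graph on $V=\{1,\dots,n\}$ with loops allowed. With $\mathbf d=W\mathbf 1$ and $D=\operatorname{diag}(\mathbf d)$, its normalized Laplacian is $\mathcal L(W)=I-D^{-1/2}WD^{-1/2}$. For a matrix $G$ we write $G(u,T)=\sum_{v\in T}G_{uv}$ and $G(S,T)=\sum_{u\in S}G(u,T)$.

**Fits.** Let $\Psi(W)$ be the set of all $XWX$ with $X$ positive diagonal. A positive vector $\mathbf f$ is *feasible* if it is the degree vector of a symmetric non-negative matrix that vanishes wherever $W$ does. In this case exactly one matrix $\widehat W_{\mathbf f}$ in the closure of $\Psi(W)$ has degrees $\mathbf f$, and SIPF converges to it (Pukelsheim, 2014, Theorem 1; Kurras, 2015, Theorem 4.3). By definition $\widehat{\mathcal L}_{\mathbf f}(W)=\mathcal L(\widehat W_{\mathbf f})$, and the infimum in $\Lambda_k$ runs over feasible $\mathbf f$. Every member of $\Psi(W)$ is the fit to its own degrees, so continuity gives
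$$\Lambda_k(W)=\inf_{W'\in\Psi(W)}\lambda_k(\mathcal L(W')).\tag{2}$$

A $p\times q$ matrix $A\ge0$ without zero rows or columns defines the bipartite graph $W=\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$. Fitting $W$ to $(\mathbf r,\mathbf c)$ is the same as fitting $A$ to these marginals. Here $\lambda_k=1-\sigma_k$ for $k\le\min(p,q)$, and $\lambda_k\ge1$ for larger $k$.

**Spectral radius.** We use the following standard facts on the spectral radius $\rho$.

**Lemma 2.1 (Perron–Frobenius bounds).** *Let $B\ge0$ be square.*

*(i) If $B\mathbf z\le\eta\mathbf z$ for a positive vector $\mathbf z$, then $\rho(B)\le\eta$. If $\rho(B)<\eta$, then such a vector exists, namely $\mathbf z=(I-B/\eta)^{-1}\mathbf 1$.*

*(ii) Passing to a principal submatrix does not increase $\rho$.*

*(iii) The product of the entries along a closed walk of length $\ell$ is at most $\rho(B)^\ell$.*

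**Spectral embedding.** A stochastic matrix $G$ on $V$ is *reversible* if $\mu_uG_{uv}=\mu_vG_{vu}$ for a positive vector $\mu$. An example is $G=D^{-1}W$ with $\mu=\mathbf d$, for which $I-G$ is similar to $\mathcal L(W)$.

**Lemma 2.2 (Isotropy).** *Let $G$ be reversible with $\lambda_k(I-G)\le\varepsilon$. Let $g_1,\dots,g_h$ be orthonormal in $\ell^2(\mu)$ and lie in the span of the first $k$ eigenvectors of $I-G$. Put $\Phi_u=(g_1(u),\dots,g_h(u))$ and $\xi(Y)=\sum_{u\in Y}\mu_u|\Phi_u|^2$. Then*

*(i) $\xi(V)=h$ and $\sum_{u,v}\mu_uG_{uv}|\Phi_u-\Phi_v|^2\le2h\varepsilon$;*

*(ii) if $c>0$ and a unit vector $e$ satisfy $\langle\Phi_u,e\rangle^2\ge c|\Phi_u|^2$ for all $u\in Y$, then $\xi(Y)\le1/c$.*

*Proof.* For (i), apply $\sum_{u,v}\mu_uG_{uv}(g(u)-g(v))^2=2\langle g,(I-G)g\rangle_\mu$ to each $g_i$. For (ii), orthonormality gives $\sum_u\mu_u\langle\Phi_u,e\rangle^2=1$. □

## 3 INTERFERENCE OF MATCHINGS

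A *$k$-matching* $M$ consists of $k$ vertex-disjoint edges of positive weight, where a loop counts as an edge. Let $V_M$ be the set of covered vertices. Write $u'$ for the partner of $u\in V_M$, so that $u'=u$ for a loop. Define a matrix on $V_M$ by
$$B_M(u,v):=\begin{cases}w_{uv'}/w_{vv'}&\text{if $u$ and $v$ lie on different edges of }M,\\0&\text{otherwise.}\end{cases}$$
We call $\eta(M):=\rho(B_M)$ the *interference* of $M$, and set
$$\eta_k(W):=\min_{M\text{ a $k$-matching}}\eta(M),\qquad\theta_k(W):=\frac{\eta_k(W)}{1+\eta_k(W)}.$$
If there is no $k$-matching, then $\eta_k=\infty$ and $\theta_k=1$.

**Bipartite graphs.** Here $M$ selects a $k\times k$ submatrix of $A$, ordered so that $M$ is its diagonal. Let $E$ be its diagonal part and $C$ its off-diagonal part. Then $B_M$ is block diagonal with blocks $CE^{-1}$ and $C^TE^{-1}$, which have the same spectrum. Hence
$$\eta(M)=\rho(CE^{-1}).\tag{3}$$
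For $k=2$ this is the cross-ratio in (1), and (1) reads $\Lambda_2=2\theta_2$.

**Lemma 3.1 (Invariance).** *The interference $\eta(M)$ depends only on the submatrix of $W$ on $V_M$, and it is the same for all members of $\Psi(W)$. It does not increase when edges are removed from $M$.*

*Proof.* Replacing $W$ by $XWX$ multiplies $B_M(u,v)$ by $x_u/x_v$, which is a similarity. The last claim is Lemma 2.1(ii). □

**Proposition 3.2 (Upper bound).** *For all $W$ and $1\le k\le n$ we have $\Lambda_k(W)\le2\theta_k(W)$.*

*Proof.* All eigenvalues are at most 2, so we may assume that a $k$-matching $M$ exists. Let $\eta>\eta(M)$, and choose $\mathbf z>0$ with $B_M\mathbf z\le\eta\mathbf z$. Put $x_{v'}=z_v/w_{vv'}$ for $v\in V_M$. Then every $u\in V_M$ satisfies
$$\sum_{v\in V_M\setminus\{u,u'\}}w_{uv}x_v\ \le\ \eta\,w_{uu'}x_{u'}.\tag{4}$$
Put $x_v=s$ outside $V_M$, let $W'=XWX$, and let $s\to0$. By (4), each edge $e\in M$, viewed as a vertex set, satisfies
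$$W'(e,V\setminus e)\le\Big(\frac{\eta}{1+\eta}+o(1)\Big)\,W'(e,V).$$
Consider the $k$-dimensional space of functions $g$ that take a constant value $g_e$ on each $e\in M$ and vanish elsewhere. For these,
$$\tfrac12\sum_{u,v}w'_{uv}(g(u)-g(v))^2\le2\sum_{e\in M}g_e^2\,W'(e,V\setminus e),$$
while the squared norm of $g$ with respect to the degrees is $\sum_eg_e^2\,W'(e,V)$. The min-max principle gives $\lambda_k(\mathcal L(W'))\le2\eta/(1+\eta)+o(1)$. Now use (2). □

## 4 LOWER BOUNDS

By (2) and Lemma 3.1, it suffices to bound $\lambda_k(\mathcal L(W))$ from below for every $W$. So the task is to turn small eigenvalues into a matching of small interference.

### 4.1 Bipartite graphs

**Theorem 4.1 (Spectrum of biproportional fits).** *If $W$ is bipartite, then for all $1\le k\le n$,*
$$2^{-18}\,\theta_k(W)\ \le\ \Lambda_k(W)\ \le\ 2\,\theta_k(W).$$

The proof uses three lemmas. The first finds exactly $k$ distinguishable rows in a reversible matrix, with constant error. The second makes the error proportional to $\lambda_k$. The third selects one column for each row without any further loss.

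Given a stochastic matrix $G$, call $T\subseteq V$ a *target* if $G(s,T)\ge3/4$ for some $s\in V$.

**Lemma 4.2 (Disjoint targets).** *Let $G$ be reversible with $\lambda_k(I-G)\le\kappa:=2^{-16}$. Then there are $k$ disjoint targets.*

A spectral embedding alone yields only a fraction of the required sets. We therefore first remove targets on which every slowly varying function is almost constant. Each of them costs one dimension. The embedding then yields half as many sets as there are dimensions left, and each of these sets splits in two. Counting dimensions by local eigenvalues also appears in Li (2026).

*Proof.* Call a target $T$ *tight* if $\sum_z\min(G_{uz},G_{vz})\ge1/8$ for all $u,v\in T$. Let $T_1,\dots,T_m$ be a maximal, possibly empty, family of disjoint tight targets. Let $Z$ be the complement of their union, so that $Z$ contains no tight target. We may assume $h:=k-m\ge1$.

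*Step 1: an embedding concentrated on $Z$.* The span of the first $k$ eigenvectors contains $h$ orthonormal functions that have $\mu$-mean zero on every $T_a$. Let $\Phi$ and $\xi$ be as in Lemma 2.2, and put $e_u=\sum_zG_{uz}|\Phi_u-\Phi_z|^2$. Then $\sum_u\mu_ue_u\le2\kappa h$. For $u,v\in T_a$, tightness gives
$$\tfrac18|\Phi_u-\Phi_v|^2\le\sum_z\min(G_{uz},G_{vz})\big(2|\Phi_u-\Phi_z|^2+2|\Phi_v-\Phi_z|^2\big)\le2(e_u+e_v).$$
Since $\Phi$ has mean zero on $T_a$,
$$\xi(T_a)=\frac1{2\mu(T_a)}\sum_{u,v\in T_a}\mu_u\mu_v|\Phi_u-\Phi_v|^2\le16\sum_{u\in T_a}\mu_ue_u .$$
Hence $Z_0:=\{u\in Z:\Phi_u\ne0\}$ satisfies $\xi(V\setminus Z_0)\le32\kappa h$.

*Step 2: $h/2$ disjoint cones.* Define
$$\mathcal N(u)=\{v:|\Phi_v-\Phi_u|\le|\Phi_u|/8\},\qquad Z_{i+1}=\{u\in Z_i:G(u,\mathcal N(u)\cap Z_i)\ge7/8\}.$$
If $v\notin\mathcal N(u)$, then $|\Phi_u|^2\le64|\Phi_u-\Phi_v|^2$. If $v\in\mathcal N(u)$, then $|\Phi_u|^2\le\frac43|\Phi_v|^2$. Together with $\sum_u\mu_uG_{uv}=\mu_v$, this gives
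$$\tfrac18\,\xi(Z_i\setminus Z_{i+1})\le\sum_u\mu_u|\Phi_u|^2\Big(G(u,V\setminus\mathcal N(u))+G(u,\mathcal N(u)\setminus Z_i)\Big)\le128\kappa h+\tfrac43\,\xi(V\setminus Z_i).$$
Thus $\xi(V\setminus Z_{i+1})\le1024\kappa h+12\,\xi(V\setminus Z_i)$. Applying this twice yields $\xi(V\setminus Z_2)\le17920\kappa h<h/3$.

Let $\omega=\arcsin(1/8)$, so that $4\omega<\pi/6$. By the angle between two vertices of $Z_0$ we mean the angle between their images under $\Phi$. Choose a maximal $S\subseteq Z_2$ whose pairwise angles exceed $4\omega$. The cones of half-angle $4\omega$ around the points of $S$ cover $Z_2$, and each has $\xi$-mass at most $4/3$ by Lemma 2.2(ii). Since $\xi(Z_2)\ge2h/3$, we get $|S|\ge h/2$. The smaller cones
$$K_s=\{z\in Z_0:\angle(\Phi_z,\Phi_s)\le2\omega\},\qquad s\in S,$$
are disjoint subsets of $Z$.

*Step 3: every cone splits.* Fix $s\in S$. Because $s\in Z_2$, the set $T=\mathcal N(s)\cap Z_1$ is a target. It lies in $Z$, so it is not tight. Choose $u,v\in T$ with $\sum_z\min(G_{uz},G_{vz})<1/8$.

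Passing from $y\in Z_0$ to a vertex of $\mathcal N(y)$ changes the direction of $\Phi$ by at most $\omega$. Hence $\mathcal N(u)\cap Z_0\subseteq K_s$, and $u\in Z_1$ gives $G(u,K_s)\ge7/8$. Likewise $G(v,K_s)\ge7/8$. Put
$$K^+=\{z\in K_s:G_{uz}>G_{vz}\},\qquad K^-=K_s\setminus K^+.$$
Then $G(u,K^-)+G(v,K^+)<1/8$. Therefore $G(u,K^+)\ge3/4$ and $G(v,K^-)\ge3/4$, so both halves are targets.

Altogether we have found $m+2|S|\ge k$ disjoint targets. □

**Lemma 4.3 (Linear leakage).** *Let $R$ be reversible with $\lambda_k(I-R)\le\varepsilon$, where $\varepsilon>0$. Then there are disjoint sets $U_1,\dots,U_k$ and vertices $s_a\in U_a$ with $R(s_a,V\setminus U_a)\le2^{16}\varepsilon$ for all $a$.*

*Proof.* Let $t=\kappa/\varepsilon$ and
$$G=\big(I+t(I-R)\big)^{-1}=\frac1{1+t}\sum_{i\ge0}\Big(\frac t{1+t}\Big)^iR^i .$$
This matrix is stochastic and reversible. An eigenvalue $\lambda$ of $I-R$ corresponds to the eigenvalue $t\lambda/(1+t\lambda)$ of $I-G$, so $\lambda_k(I-G)\le\kappa$. Let $T_1,\dots,T_k$ be disjoint targets of $G$, and put $H_a=G\mathbf 1_{T_a}$. Since $\sum_aH_a\le1$, the sets $U_a=\{H_a>1/2\}$ are disjoint.

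Let $s_a$ maximize $H_a$, so that $H_a(s_a)\ge3/4$. Evaluating the identity $t(I-R)H_a=\mathbf 1_{T_a}-H_a$ at $s_a$ gives
$$\frac14\ \ge\ t\sum_vR_{s_av}\big(H_a(s_a)-H_a(v)\big)\ \ge\ \frac t4\,R(s_a,V\setminus U_a).$$
The claim follows because $1/t=2^{16}\varepsilon$. □

**Lemma 4.4 (Column selection).** *Let $P\in\mathbb R_{\ge0}^{k\times q}$, $Y\in\mathbb R_{\ge0}^{q\times k}$ and $0<\eta<1$. Suppose that $\Gamma=PY$ has a positive diagonal, and that the matrix $\bar B$ with zero diagonal and off-diagonal entries $\Gamma_{ab}/\Gamma_{bb}$ satisfies $\rho(\bar B)<\eta$. Then there are distinct columns $j_1,\dots,j_k$ with $P_{bj_b}>0$ such that the matrix with zero diagonal and off-diagonal entries $P_{aj_b}/P_{bj_b}$ has spectral radius at most $\eta$.*

*Proof.* Choose $\mathbf z>0$ with $\bar B^T\mathbf z\le\eta\mathbf z$. For each $b$ this says
$$\sum_jY_{jb}\sum_{a\ne b}z_aP_{aj}\ \le\ \sum_jY_{jb}\,\eta z_bP_{bj}.$$
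The right side is positive. So some column $j_b$ satisfies $P_{bj_b}>0$ and $\sum_{a\ne b}z_aP_{aj_b}\le\eta z_bP_{bj_b}$. Lemma 2.1(i), applied to the transpose, gives the bound on the spectral radius. Since $\eta<1$, the index $b$ is the unique maximizer of $a\mapsto z_aP_{aj_b}$. Hence the columns are distinct. □

*Proof (of Theorem 4.1).* The upper bound is Proposition 3.2. Let $\varepsilon>\lambda_k(\mathcal L(W))$. We show that $\theta_k\le\eta:=2^{18}\varepsilon$, and may assume $\eta<1$. Then $k\le\min(p,q)$ and $\sigma_k\ge1-\varepsilon$, where the $\sigma_i$ refer to $A$ with its own marginals.

Let $P=\operatorname{diag}(A\mathbf 1)^{-1}A$ and $Q=\operatorname{diag}(A^T\mathbf 1)^{-1}A^T$. The stochastic matrix $R=PQ$ is reversible with respect to $A\mathbf 1$, and $\lambda_k(I-R)=1-\sigma_k^2\le2\varepsilon$. Lemma 4.3 gives rows $s_a$ and disjoint sets of rows $U_a\ni s_a$ such that $\Gamma_{ab}:=R(s_a,U_b)$ satisfies
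$$\Gamma_{aa}\ge1-\eta/2>1/2,\qquad\sum_{b\ne a}\Gamma_{ab}\le\eta/2 .$$
So all row sums of the associated matrix $\bar B$ are less than $\eta$.

Apply Lemma 4.4 to the rows $s_1,\dots,s_k$ of $P$ and to the matrix $Y$ with columns $Q\mathbf 1_{U_b}$. The pairs $\{s_a,j_a\}$ form a $k$-matching. Since $P$ is a scaling of $A$, equation (3) and Lemma 3.1 show that its interference is at most $\eta$. Hence $\theta_k\le\eta_k\le\eta$. □

### 4.2 General graphs

In a general graph each end of one edge can be adjacent to both ends of another. Choosing the rows first and the columns afterwards controls only half of these interactions, so we sample whole edges instead.

**Theorem 4.5 (Spectrum of symmetric fits).** *For all $W$ and all $1\le j\le k\le n$,*
$$2^{-12}\Big(\frac{k-j+1}{k}\Big)^2\theta_j(W)\ \le\ \Lambda_k(W)\ \le\ 2\,\theta_k(W).$$
*In particular $\theta_k\le2^{14}\Lambda_{2k}$ for $2k\le n$, and $\Lambda_k=0$ if and only if $\theta_k=0$.*

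*Proof.* Let $\delta=(k-j+1)/k$ and $\varepsilon>\lambda_k(\mathcal L(W))$. We show that $\theta_j\le\eta:=2^{12}\varepsilon/\delta^2$, and may assume $\eta<1$.

*Step 1: rescaling.* Apply Lemma 2.2 to $G=D^{-1}W$ with $h=k$. Discard the vertices with $\Phi_u=0$. On the remaining ones put
$$\tilde w_{uv}=w_{uv}|\Phi_u||\Phi_v|,\qquad\operatorname{dist}(u,v)=\Big|\frac{\Phi_u}{|\Phi_u|}-\frac{\Phi_v}{|\Phi_v|}\Big| .$$
By Lemma 3.1 we may compute interference with the weights $\tilde w$. We have $|\Phi_u||\Phi_v|\ge\langle\Phi_u,\Phi_v\rangle$ and $|\Phi_u||\Phi_v|\operatorname{dist}(u,v)^2\le|\Phi_u-\Phi_v|^2$. So Lemma 2.2(i) gives
$$\sum_{u,v}\tilde w_{uv}\ge k(1-\varepsilon),\qquad\sum_{u,v}\tilde w_{uv}\operatorname{dist}(u,v)^2\le2k\varepsilon.\tag{5}$$
Let $\alpha=\sqrt\delta/8$ and $\gamma=1-\delta/4$. Two unit vectors at distance at most $4\alpha$ have squared inner product at least $(1-8\alpha^2)^2\ge\gamma$. By the AM-GM inequality and Lemma 2.2(ii), every ball $S$ of radius $4\alpha$ around a vertex satisfies
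$$\tilde w(S,S)\le\xi(S)\le1/\gamma.\tag{6}$$

An *arc* is an ordered pair $e=(u,v)$ with $\tilde w_e>0$, where $u=v$ is allowed. It is *short* if $\operatorname{dist}(u,v)\le\alpha$, and *long* otherwise. By (5), the long arcs have total weight at most $L:=128k\varepsilon/\delta$.

*Step 2: a random matching.* Two short arcs *conflict* if their first vertices are within distance $3\alpha$. In particular each short arc conflicts with itself. By (6), the short arcs in conflict with $e$ have total weight $c_e\le1/\gamma$.

We use a thinning in the style of Matérn (1960). Give each short arc $e$ an exponential clock of rate $\tilde w_e$ and a coin with success probability $\gamma c_e$, all independent. Select $e$ if its coin succeeds and its clock rings first among the arcs in conflict with it. Then $e$ is selected with probability $\gamma\tilde w_e$.

Distinct selected arcs do not conflict, so every endpoint of one is at distance more than $\alpha$ from every endpoint of the other. They therefore form a matching $M_0$. By (5) and $\varepsilon<2^{-12}\delta^2$,
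$$\mathbb E|M_0|\ge\gamma(k-k\varepsilon-L)\ge k-\frac{\delta k}4-\frac{129k\varepsilon}\delta\ge k-\frac{\delta k}2.\tag{7}$$

Let $e_1,e_2$ be non-conflicting short arcs. If both win their races, then the earlier one, say $e_1$, rings first in the union of the two conflict sets. This has probability at most $\tilde w_{e_1}/c_{e_1}$. Given that event, $e_2$ wins with probability $\tilde w_{e_2}/c_{e_2}$, because the clocks are memoryless and $e_1$ is not in its conflict set. Accounting for both orders and for the coins,
$$\Pr[e_1\text{ and }e_2\text{ are selected}]\le2\gamma^2\tilde w_{e_1}\tilde w_{e_2}.\tag{8}$$

*Step 3: pruning.* Let $y_u$ be the total weight of the short arcs starting at $u$. It is positive on $V_{M_0}$. For $u\in V_{M_0}$ define the load
$$\ell_u=\sum_{v\in V_{M_0}}B_{M_0}(u,v)\,y_v/y_u ,$$
where $B_{M_0}$ is formed from $\tilde w$.

An edge has at most two orientations. So by (8), two given pairs $\{u,\bar u\}$ and $\{v,\bar v\}$ are distinct edges of $M_0$ with probability at most $8\gamma^2\tilde w_{u\bar u}\tilde w_{v\bar v}$. This event requires that both pairs are short and that $\operatorname{dist}(u,\bar v)>\alpha$. It contributes $\tilde w_{u\bar v}y_v/(\tilde w_{v\bar v}y_u)$ to $\ell_u$. Summing over all quadruples with $y_u>0$,
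$$\mathbb E\sum_{u}\ell_u\le8\gamma^2\sum_{(u,\bar v)\text{ long}}\tilde w_{u\bar v}\Big(\sum_{\bar u:\,(u,\bar u)\text{ short}}\frac{\tilde w_{u\bar u}}{y_u}\Big)\Big(\sum_{v:\,\operatorname{dist}(v,\bar v)\le\alpha}y_v\Big)\le8L .$$
Here the first bracket equals 1. The second counts only arcs within distance $2\alpha$ of $\bar v$, so it is at most $1/\gamma$ by (6).

Delete every edge of $M_0$ that has an endpoint of load greater than $\eta$. The remaining matching $M$ satisfies $B_M\mathbf y\le\eta\mathbf y$ on $V_M$, so its interference is at most $\eta$. The expected number of deleted edges is at most $8L/\eta=\delta k/4$. With (7) we get $\mathbb E|M|>k-\delta k=j-1$. Some outcome thus has at least $j$ edges, and Lemma 3.1 gives $\theta_j\le\eta_j\le\eta$. □

### 4.3 The loss in the index is necessary

**Proposition 4.6 (Symmetric obstruction).** *For every $k\ge2$ there is a graph with $\theta_k\ge1/2$ and $\Lambda_k\le2/\sqrt{k-1}$.*

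*Proof.* Let $m=k-1$ and $\varepsilon=m^{-1/2}$. Take vertices $u_1,\dots,u_m,v_1,\dots,v_m$ with weights
$$w_{u_iu_j}=1/m\ \text{ for all }i,j,\qquad w_{v_iv_i}=1,\qquad w_{u_iv_i}=\varepsilon,$$
and no other edges. The functions that are constant on $U=\{u_1,\dots,u_m\}$ form a $k$-dimensional space. Only the edges $u_iv_i$ contribute to their energy, so their Rayleigh quotient is at most $2\varepsilon$.

Let $M$ be a $k$-matching. At most $m$ of its edges contain some $v_i$, so at least one edge lies inside $U$. If two do, then $B_M$ has a closed walk of length 2 with product 1. Otherwise there is exactly one such edge $\{u_i,u_j\}$, possibly a loop. Then all of $v_1,\dots,v_m$ are covered, and $v_i,v_j$ must be covered by their loops. The closed walk $v_i,u_j,v_j,u_i,v_i$ in $B_M$ has product $(\varepsilon m\cdot\varepsilon)^2=1$. In both cases Lemma 2.1(iii) gives $\eta(M)\ge1$. □

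So Theorem 4.1 does not extend to all graphs with any universal constant.

## 5 ADJUSTING GRAPH MATRICES

The $\mathbf f$-adjusted graph arises from one SIPF step, which gives the weights $w_{uv}\sqrt{f_uf_v/(d_ud_v)}$, by adding the remaining degree errors to the diagonal. It is defined for every $\mathbf f>0$. Let $N=[n_{uv}]$ be $D^{-1/2}WD^{-1/2}$ with its diagonal set to zero, and let $\mathbf x=\sqrt{\mathbf f}$. The normalized Laplacian of the adjusted graph is
$$\mathcal L_{\mathbf f}(W)=\operatorname{diag}(N\mathbf x/\mathbf x)-N .$$
For this operator, nearly independent vertex sets take the place of matchings. Write $N_S$ for the principal submatrix on $S$, and define $\beta_k(W):=\min_{|S|=k}\rho(N_S)$.

**Theorem 5.1 (Spectrum of adjusted graphs).** *For all $W$ and $1\le k\le n$,*
$$\beta_k(W)\le\Lambda^{\rm adj}_k(W)\le2\beta_k(W).$$
*Neither constant can be improved.*

The lower bound is a weighted relative of a theorem of Hedetniemi et al. (2016), by which the domination number of a graph bounds the number of its combinatorial Laplacian eigenvalues below 1.

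*Proof.* Fix $\mathbf f$ and put $b_{uv}=x_un_{uv}x_v$. For $\phi_u=x_ug_u$ we have
$$\phi^T\mathcal L_{\mathbf f}(W)\phi=\tfrac12\sum_{u,v}b_{uv}(g_u-g_v)^2,\qquad|\phi|^2=\sum_uf_ug_u^2 .$$
This proves the lower bound if $\beta_k=0$. Otherwise let $0<\beta<\beta_k$, and choose $S\subseteq V$ maximizing $\beta\sum_{u\in S}f_u-\frac12b(S,S)$. Removing or adding one vertex shows that
$$b(u,S)\le\beta f_u\ \text{ for }u\in S,\qquad b(u,S)\ge\beta f_u\ \text{ for }u\notin S.$$
The first inequality says $N_S\mathbf x_S\le\beta\mathbf x_S$, so $|S|<k$ by Lemma 2.1. By the second, every $\phi$ that vanishes on $S$ satisfies
$$\phi^T\mathcal L_{\mathbf f}(W)\phi\ge\sum_{u\notin S}b(u,S)g_u^2\ge\beta|\phi|^2 .$$
These vectors form a subspace of codimension less than $k$, so $\lambda_k\ge\beta$.

For the upper bound, let $S$ attain $\beta_k$ and let $\beta>\beta_k$. Choose $\mathbf x_S>0$ with $N_S\mathbf x_S\le\beta\mathbf x_S$, and let the other entries of $\mathbf x$ tend to zero. The principal submatrix of $\mathcal L_{\mathbf f}(W)$ on $S$ then has largest eigenvalue at most $\beta+\beta_k+o(1)$. By interlacing, this bounds $\lambda_k$.

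Finally, let $W=\mathbf 1\mathbf 1^T$, so that $\beta_k=(k-1)/n$. For $\mathbf f=\mathbf 1$ we have $\lambda_n=1$, and $n\to\infty$ shows that the lower constant is optimal. For $n=2$ we have $\lambda_2=\frac12(x_1/x_2+x_2/x_1)\ge1=2\beta_2$ for all $\mathbf f$. □

**Corollary 5.2 (Adjusting versus fitting).** *For every $W$ and $2k\le n$,*
$$\Lambda_k^{\rm adj}(W)\le\min\big\{8k/n,\ 2^{16}\Lambda_{2k}(W)\big\}.$$

*Proof.* We have $\rho(N)\le1$. So $\beta_k\le1$, all $n_{uv}\le1$, and $N(V,V)\le n$. Averaging over all sets of size $2k$ gives one with $N(S,S)\le4k^2/n$. At least $k$ rows of $N_S$ then sum to at most $4k/n$, whence $\beta_k\le4k/n$.

Next, let $M$ be a $k$-matching and $\eta>\eta(M)$. Take $\mathbf x$ satisfying (4) for the scaling $D^{-1/2}WD^{-1/2}$. From each edge of $M$ pick an endpoint $u$ with $x_u\ge x_{u'}$. The resulting set $S$ satisfies $N_S\mathbf x_S\le\eta\mathbf x_S$. Thus $\beta_k\le\min(1,\eta_k)\le2\theta_k$. Now apply Theorems 5.1 and 4.5. □

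Up to constants, adjusting can thus produce as many small eigenvalues as fitting can. The converse fails badly. For $k=o(n)$, a suitable $\mathbf f$ gives the adjusted Laplacian of *every* graph $k$ eigenvalues near zero, even for $W=\mathbf 1\mathbf 1^T$. All fits of that graph have rank one, so $\lambda_2(\widehat{\mathcal L}_{\mathbf f})=1$ for every $\mathbf f$.

## 6 APPLICATIONS

For a matrix $A$, we write $\theta_k(A)$ for the value on its bipartite graph.

**Unweighted graphs.** In a bipartite graph, (3) shows that $\eta(M)=0$ exactly when the selected submatrix is triangular for some ordering of the edges of $M$. These are the *uniquely restricted matchings* of Golumbic et al. (2001). Let $\nu$ be their maximum size. If $A$ is a 0/1 matrix, then so is $B_M$, and its spectral radius is either 0 or at least 1. Theorem 4.1 gives the dichotomy
$$\Lambda_k=0\ \text{ for }k\le\nu,\qquad\Lambda_k\ge2^{-19}\ \text{ for }k>\nu .$$
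Golumbic et al. show that computing $\nu$ is NP-hard for bipartite graphs. Hence it is NP-hard to approximate $\Lambda_k$ within any factor when $k$ is part of the input. For fixed $k$, enumerating matchings gives a constant-factor approximation in polynomial time.

**Eigenvalues of non-negative matrices.** Let $A\ge0$ be irreducible of order at least $2k$, with eigenvalues $\rho=|z_1|\ge|z_2|\ge\cdots$. Scale its rows by the left Perron vector and its columns by the right one. The normalized version of this scaling is similar to $A/\rho$. The inequality of Weyl (1949) bounds the product of the largest eigenvalue moduli by the product of the largest singular values, so
$$(|z_{2k}|/\rho)^{2k}\le\sigma_1\cdots\sigma_{2k}\le\sigma_k^{\,k}.$$
Theorem 4.1 now gives $|z_{2k}|\le(1-2^{-19}\theta_k(A))\,\rho$. Neither symmetry nor positivity is needed.

**Entropic optimal transport.** Let $a_{ij}=\exp(-|x_i-y_j|^2/\tau)$ for points in a ball of radius $R$ in $\mathbb R^m$. We claim that for any number of points and any marginals, at most
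$$(1+3R/\sqrt\tau)^m$$
singular values of the fit exceed $1-2^{-20}$.

Indeed, if $\sigma_k>1-2^{-20}$, then Theorem 4.1 gives $\theta_k<1/4$. So there are $k$ pairs $(x_a,y_a)$ of interference less than $1/2$. For $a\ne b$, the closed walk of length 2 gives $\exp(-2\langle x_a-x_b,y_a-y_b\rangle/\tau)<1/4$. Therefore
$$\Big|\frac{x_a+y_a}2-\frac{x_b+y_b}2\Big|^2\ge\langle x_a-x_b,y_a-y_b\rangle>\tau\ln2,$$
and a volume comparison for these midpoints proves the claim. By Proposition 3.2, a grid whose spacing is a large multiple of $\sqrt\tau$ shows that the order is right for fixed $m$.

Kurras (2015) suggests making the kernel sparse by setting it to zero beyond some distance $R_0$. This destroys the bound. For $x_i=is$ and $y_j=R_0+js$ on the line, with $s>0$ small, the truncated kernel is triangular. Suitable marginals then bring all its singular values arbitrarily close to 1.

**Bias correction.** The ICE method of Imakaev et al. (2012) fits a genomic contact matrix to uniform degrees and then inspects its leading eigenvectors. By Theorem 4.5, any $2k$ Laplacian eigenvalues below a small $\varepsilon$ are accompanied by $k$ pairs of loci of interference $O(\varepsilon)$. By Lemma 3.1, this witness can be checked on the raw matrix, and no multiplicative bias of the loci can create or remove it.

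## 7 CONCLUSION

The Birkhoff–Hopf theorem reads the worst second singular value of a fit from the $2\times2$ submatrices of the input. We have shown that the $k\times k$ submatrices determine the worst gap $1-\sigma_k$ in the same way, up to one universal factor for all $k$. Symmetric fits obey this law with a necessary loss in the index. Adjusted graphs obey a different law, governed by nearly independent sets. Two quantitative questions remain open. One is the best constant in Theorem 4.1. The other is the worst ratio $\theta_k/\Lambda_k$ for general graphs, which lies between the orders $\sqrt k$ and $k^2$.
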